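\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Equilibria of Plurality Voting:\\ A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elkind, Markakis, Obraztsova and Skowron classified three decision problems about pure Nash
equilibria of Plurality elections, for lazy and for truth-biased voters, under lexicographic,
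random candidate and random voter tie-breaking. Five of the eighteen resulting problems are in P,
and thirteen are NP-complete. We give a short, self-contained proof of this classification.
Its core is a direct reduction from {\sc Vertex Cover} that handles truth-biased voters under
all three rules at once. A second reduction, with one candidate per set and one voter per element
of an exact cover instance, plus one extra candidate and three extra voters, handles ties under
the randomized rules. Both reductions use polynomially bounded utilities.
\end{abstract}

\section{Introduction}

In a Plurality election a single voter can rarely change the result. The associated game therefore
has many pure Nash equilibria (PNE), most of which say nothing about what the voters want.
A common remedy is to give each voter a slight preference for a default action.
The default of a {\em lazy} voter is to stay at home, and that of a {\em truth-biased} voter is
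to support her top choice. With these preferences an equilibrium need not exist, and one would
like to know how hard it is to tell whether it does.

Elkind, Markakis, Obraztsova and Skowron~\cite{emos} answered this question, together with two
others: can a given candidate be the only top scorer in a PNE, and can he be one of several?
They treated both kinds of voters and three tie-breaking rules. For lazy voters, all three problems
are easy under the lexicographic rule, and the question about a sole top scorer remains easy under
the two randomized rules. Every other case is NP-complete.

Their proof has several layers. For truth-biased voters, it reduces {\sc Balanced Complete
Bipartite Subgraph} to a set intersection problem, and that problem to an election. The election
or its analysis is then adjusted for the various questions and rules. For ties under the randomized
rules, it invokes a hardness theorem of Desmedt and Elkind~\cite{de}.

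We prove the whole classification (Theorem~\ref{thm:main}), assuming only the NP-hardness of
{\sc Vertex Cover} and {\sc Exact Cover by 3-Sets}. The main step is an election with truth-biased
voters in which {\em every} equilibrium, under any of the three rules, exhibits a small vertex
cover: it consists of the vertices that are the top choice of some non-truthful voter.
Existence of an equilibrium and victory of a given candidate are thus settled by the same argument.

\smallskip
\noindent{\bf Related Work\quad}
The classification is due to Elkind et al.~\cite{emos}. Our comparisons refer to the arXiv version
of their paper; we know of no later simplification. We keep the basic mechanism of their
reduction: a fixed runner-up determines the number of non-truthful voters, and candidates who are
two votes behind the winner restrict who these voters can be. Threshold candidates, on which this
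mechanism rests, were introduced by Obraztsova, Markakis and Thompson~\cite{omt}, who proved
hardness under the lexicographic rule when the winner and his score are prescribed.

Desmedt and Elkind~\cite{de} analyzed lazy voters under the random candidate rule, and noticed that
divisibility can rule out ties. They also reduce from exact cover, and we borrow their idea of
listing candidates in a common order, so that the first one in a tie collects too many votes.
Propositions~\ref{prop:lazy}--\ref{prop:truth} are versions of facts from~\cite{de,emos,omt}, and
we prove them from the definitions. Viewing lexicographic priority as a fraction of a vote is a
familiar device; see, e.g., Meir~\cite{meir}. Our contribution lies in the two constructions and in
the common treatment of the three rules.

\section{Preliminaries}

We use the model of~\cite{emos}. There are voters $N=\{1,\dots,n\}$ and candidates
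$C=\{c_1,\dots,c_m\}$. Voter $i$ assigns distinct positive integer utilities $u_i(c)$ to the
candidates, and we write $\vecu=(u_1,\dots,u_n)$. Her top choice is $a_i$, and we call her a
{\em supporter} of $a_i$. She casts a ballot $b_i\in C\cup\{\bot\}$, where $\bot$ means abstention.
A ballot vector $\vecb$ is {\em trivial} if everybody abstains; the truthful vector is
$\veca=(a_1,\dots,a_n)$. The {\em score} $\score(c,\vecb)$ is the number of votes for $c$, and
$W(\vecb)$ is the set of candidates with maximum score. One of three rules selects the winner
from $W(\vecb)$.
\begin{itemize}
\item[(1)] The {\em lexicographic rule} $R^L$ takes the member with the smallest index.
We call $c_1,\dots,c_m$ the {\em priority order}.
\item[(2)] The {\em random candidate rule} $R^C$ takes a uniformly random member.
\item[(3)] The {\em random voter rule} $R^V$ draws $i\in N$ uniformly. It takes $b_i$ if
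$b_i\in W(\vecb)$, and $i$'s favorite member of $W(\vecb)$ otherwise.
\end{itemize}
Fix $0<\eps<\min\{1/m,1/n\}$. The {\em value} of $\vecb$ to a voter is her expected utility for
the winner. Her payoff is this value, plus a {\em bonus} of $\eps$ if she takes her default action.
In the lazy setting $\calL$ the default is $\bot$. In the truth-biased setting $\calT$ it is $a_i$,
and abstention has payoff $-\infty$, so we can disregard it. A setting $\calS$, a rule $R$ and a
profile $\vecu$ define a game $(\calS,R,\vecu)$. A ballot vector is a PNE if no voter can raise her
payoff by changing her own ballot.

Given $\vecu$, the problem $(\calS,R)$-{\sc ExistNE} asks whether the game has a PNE.
Given also a candidate $p$, the problem $(\calS,R)$-{\sc SingleNE} asks for a PNE with
$W(\vecb)=\{p\}$, and $(\calS,R)$-{\sc TieNE} asks for a PNE with $p\in W(\vecb)$ and
$|W(\vecb)|\ge2$. All of them are in NP, since a ballot vector has only $nm$ deviations to check.

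\begin{theorem}[Elkind et al.~\cite{emos}]\label{thm:main}
The three problems for $(\calL,R^L)$ are in {\em P}, as is {\sc SingleNE} for $(\calL,R^C)$ and
$(\calL,R^V)$. The other thirteen problems are {\em NP}-complete.
\end{theorem}

To treat the rules together, define the {\em strength} of a candidate by
$$
\sigma(c_j,\vecb)=
\begin{cases}
\score(c_j,\vecb)+\frac1{j+1}&\text{under $R^L$},\\
\score(c_j,\vecb)&\text{under $R^C$ and $R^V$},
\end{cases}
$$
and call the strongest candidates {\em leaders}. Under $R^L$ there is just one. If $\vecb$ is
non-trivial, then under each rule only leaders can win, and each leader wins with probability at
least $\min\{1/m,1/n\}>\eps$. As utilities are distinct integers, we obtain the following fact.
\begin{itemize}
\item[(A)] Let $\vecb$ be non-trivial and have a leader other than $c$. If voter $i$ ranks all such
leaders above $c$, then her value exceeds $u_i(c)+\eps$. If she ranks them all below $c$, then her
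value is less than $u_i(c)-\eps$.
\end{itemize}

In the reductions we describe a voter by a ranking with one marked gap, written $\gg$.
The $j$-th candidate from the bottom has utility $j$ if he is below the gap, and $j+2m(m+n)$ if he
is above it. This gives a second fact.
\begin{itemize}
\item[(B)] If a non-trivial ballot vector has a leader above a voter's gap, then its value to her
is at least $2m>m+\eps$. This exceeds her payoff from the victory of any candidate below the gap,
bonus included.
\end{itemize}
A set that appears inside a ranking is listed in priority order.

\section{Lazy Voters}\label{sec:lazy}

All five easy cases follow from one observation.

\begin{proposition}\label{prop:lazy}
Under each of the three rules, a PNE of $(\calL,R,\vecu)$ with a unique leader contains at most
one vote.
\end{proposition}
\begin{proof}
Let $w$ be the leader. A vote for another candidate could be withdrawn without changing the winner,
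earning the bonus. So all votes go to $w$. If there were two or more, one of them could be
withdrawn in the same way.
\end{proof}

\noindent{\bf Lexicographic Tie-breaking\quad}
Under $R^L$ the leader is always unique, so it suffices to test the $nm+1$ ballot vectors with at
most one vote. Under the other rules, the same test finds every PNE with $|W(\vecb)|=1$.

\begin{corollary}\label{cor:easy}
The three problems for $(\calL,R^L)$ are in {\em P}, as is $(\calL,R)$-{\sc SingleNE} for
$R\in\{R^C,R^V\}$.
\end{corollary}

\noindent{\bf Randomized Tie-breaking\quad}
Here equilibria with so few votes require unanimity.

\begin{proposition}\label{prop:few}
For $R\in\{R^C,R^V\}$, the game $(\calL,R,\vecu)$ has a PNE with at most one vote if and only if
all voters have the same top choice.
\end{proposition}
\begin{proof}
Suppose that the top choices are not all equal. If the only vote is for $w$, then by (A) a voter
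with $a_i\ne w$ profits from voting for $a_i$. If there is no vote, then every top choice wins with
probability above $\eps$, so any voter profits from electing her own outright. Conversely, if all
voters support $c$, then the trivial vector is a PNE when it elects $c$ with certainty, and a single
vote for $c$ is a PNE otherwise.
\end{proof}

The analysis of ties is the same for both kinds of voters, so we carry it out for both.

\begin{proposition}\label{prop:ties}
Let $\calS\in\{\calL,\calT\}$ and $R\in\{R^C,R^V\}$. A non-trivial vector $\vecb$ with
$X=W(\vecb)$ and $r=|X|\ge2$ is a PNE of $(\calS,R,\vecu)$ if and only if
\begin{itemize}
\item[(1)] every voter votes for her favorite member of $X$;
\item[(2)] $\frac1r\sum_{x\in X}u_i(x)\ge u_i(c)$ for all $i\in N$ and $c\in X\setminus\{b_i\}$; and
\item[(3)] if $r=n$, then $\vecb=\veca$.
\end{itemize}
\end{proposition}
\begin{proof}
A voter who violates (1) can elect her favorite member of $X$ outright, which is profitable by (A).
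So assume (1). Each member of $X$ then has $n/r$ votes and wins with probability $1/r>\eps$.
Voter $i$ has three kinds of deviation.

If she votes for $c\in X\setminus\{b_i\}$, she elects $c$ and gets no bonus. This is profitable
exactly when the inequality in (2) fails, since it then fails by at least $1/r$.

If she abstains, or votes outside $X$ when $r<n$ (so that $n/r\ge2$), the leaders become
$X\setminus\{b_i\}$. Each of them keeps his share $1/r$, and the share of $b_i$ passes to candidates
she likes less. She loses at least $1/r$ in value, so this is never profitable.

If she votes for $c\notin X$ when $r=n$, then $c$ replaces $b_i$ in the uniform lottery. This is
profitable exactly when she prefers $c$ to $b_i$. By (1), such a $c$ exists exactly when
$b_i\ne a_i$.
\end{proof}

\begin{remark}
For $n\ge2$, Propositions~\ref{prop:lazy}--\ref{prop:ties} also yield the existence criteria in
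Theorems~2 and~4 of~\cite{emos}. The cases listed there are unanimity (in Theorem~2 only), $r=n$,
and $r\le n/2$.
\end{remark}

\begin{theorem}\label{thm:ties}
For $R\in\{R^C,R^V\}$, the problems $(\calL,R)$-{\sc ExistNE}, $(\calL,R)$-{\sc TieNE} and
$(\calT,R)$-{\sc TieNE} are {\em NP}-complete.
\end{theorem}
\begin{proof}
In the NP-complete problem {\sc Exact Cover by 3-Sets}~\cite{gj}, we are given a family $\calF$ of
$3$-element subsets of a set $U\neq\emptyset$, and ask whether some subfamily partitions $U$.
Let $\calF_x$ consist of the sets that contain $x$; we may assume that it is non-empty for each
$x\in U$. The candidates are the sets in $\calF$ and a target $p$, in any priority order.
There are two blocks of voters.
\begin{itemize}
\item {\bf Block 1:} for each $x\in U$, one voter with ranking
$\calF_x\gg p\succ\calF\setminus\calF_x$.
\item {\bf Block 2:} three voters with ranking $p\gg\calF$.
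\end{itemize}

Given an exact cover, let $X$ consist of its sets and $p$, and let everybody vote for her favorite
member of $X$. Each member gets three votes, so $2\le |X|<n$. Each voter has exactly one member of
$X$ above her gap. By (B) and Proposition~\ref{prop:ties}, this is a PNE in both settings, and all
three problems have the answer ``yes''.

Conversely, a ``yes'' to any of the three problems gives a non-trivial PNE $\vecb$ with
$|W(\vecb)|\ge2$. For $\calT$ this is immediate, and for $\calL$ it follows from
Propositions~\ref{prop:lazy} and~\ref{prop:few}, as the top choices are not all equal.
By Proposition~\ref{prop:ties}, everybody votes for her favorite member of $X=W(\vecb)$.

If $p\notin X$, then the first set in $X$ gets at least six votes, from its own elements and from
Block~2, whereas any later set gets votes only from its own three elements. This is not a tie, so
$p\in X$. Now every set gets votes only from its own elements, while $p$ gets at least three votes.
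Hence all members of $X$ get exactly three. Thus each element votes for a set in $X$, and each set
in $X$ gets the votes of precisely its elements. These sets partition $U$.
\end{proof}

\section{Truth-biased Voters}\label{sec:truth}

Call voter $i$ a {\em liar} in $\vecb$ if $b_i\ne a_i$. A liar gives up her bonus, which makes sense
only if the winner has a close competitor.

\begin{definition}
Let $\vecb$ have a unique leader $w$. A candidate $t\ne w$ is a {\em threshold candidate} if
$\sigma(t,\vecb)+1\ge\sigma(w,\vecb)$.
\end{definition}

\begin{proposition}\label{prop:truth}
Let $R\in\{R^L,R^C,R^V\}$, and let $\vecb$ be a PNE of $(\calT,R,\vecu)$ with a unique leader $w$.
\begin{itemize}
\item[(1)] Every liar votes for $w$.
\item[(2)] If there is a liar, then there is a threshold candidate.
\item[(3)] A voter who prefers a threshold candidate $t$ to $w$ is a supporter of $t$ and votes
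for $t$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $i$ be a liar, and suppose that $b_i\ne w$ or that there is no threshold candidate. If she
switches to $a_i$, then nobody but $w$ or $a_i$ can be a leader. Her value does not drop and she
gains the bonus, a contradiction. This proves (1) and (2).

If the voter in (3) does not vote for $t$, then switching to $t$ makes $t$ a leader, alone or
together with $w$. This is profitable by (A). So she votes for $t$, and by (1) she is not a liar.
\end{proof}

We can now give the main reduction.

\begin{theorem}\label{thm:truth}
For each $R\in\{R^L,R^C,R^V\}$, the problems $(\calT,R)$-{\sc ExistNE} and
$(\calT,R)$-{\sc SingleNE} are {\em NP}-complete.
\end{theorem}
\begin{proof}
In the NP-complete problem {\sc Vertex Cover}~\cite{gj}, we are given a graph $(V,E)$ and an integer
$k$, and ask whether some set of at most $k$ vertices meets every edge. We may assume that no vertex
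is isolated, $|E|\ge3$ and $1\le k\le|V|$. Set
$$
D=V\cup E,\qquad h=|E|+k-2\ge2 .
$$
The candidates, in priority order, are the members of $D$, then $q$, and finally the target $p$.
Let $\overleftarrow{D}$ denote $D$ in reverse order. There are four blocks of voters.
\begin{itemize}
\item {\bf Block 1:} for each edge $e$ and each endpoint $v$ of $e$, a group of $h$ voters with
ranking $e\succ E\setminus\{e\}\succ v\gg p\succ q\succ V\setminus\{v\}$.
\item {\bf Block 2:} for each vertex $v$, a group of $2h$ voters with ranking
$v\succ E\gg p\succ q\succ V\setminus\{v\}$.
\item {\bf Block 3:} a group of $h$ voters with ranking $p\gg q\succ D$.
\item {\bf Block 4:} a group of $2h+1$ voters with ranking $q\gg p\succ\overleftarrow{D}$.
\end{itemize}
Thus $q$ has $2h+1$ supporters, each member of $D$ has $2h$, and $p$ needs $h+2=|E|+k$ additional
votes to overtake $q$. We show that a cover of size at most $k$ gives a PNE with $W(\vecb)=\{p\}$,
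and that every PNE gives such a cover.

\smallskip
\noindent{\em From a cover to an equilibrium.}
Enlarge the cover to a set $S$ of exactly $k$ vertices. Choose one supporter of each vertex in $S$,
and one supporter of each edge, taking the latter from the group of an endpoint in $S$. Let these
$|E|+k$ voters vote for $p$, and let all others vote truthfully. The scores are
$$
p:\ 2h+2,\qquad q:\ 2h+1,\qquad V\setminus S:\ 2h,\qquad E\cup S:\ 2h-1 .
$$
No voter can turn a candidate she prefers to $p$ into a leader. Indeed, a liar prefers only members
of $E\cup S$ to $p$, and one more vote leaves them behind $q$. A voter in Block~3 prefers nobody
to $p$. Any other voter leaves $p$ with at least $2h+2$ votes, which only $q$ can match, and those
who prefer $q$ to $p$ already vote for $q$.

Hence no deviation raises the deviator's value, and it remains to consider a liar who returns to
her top choice for the bonus. Then $p$ and $q$ have $2h+1$ votes each, and all others have at most
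$2h$. So $q$ is a leader, alone or with $p$, and by (A) she loses more than $\eps$ in value.
We therefore have a PNE.

\smallskip
\noindent{\em From an equilibrium to a cover.}
Let $\vecb$ be any PNE. First, it has a unique leader $w$. Otherwise $R$ is randomized, and by
Proposition~\ref{prop:ties}(1) each group votes unanimously for a member of $W(\vecb)$. The score of
the member chosen by Block~4 is then $1$ modulo $h$, and all other scores are $0$ modulo $h$, so
there is no tie.

Second, there is a threshold candidate $t$. If $\vecb\ne\veca$, this is
Proposition~\ref{prop:truth}(2). If $\vecb=\veca$, then $w=q$ and any member of $D$ will do.

Third, $w=p$ and $t=q$. In each other case some voter prefers $t$ to $w$ without being a supporter
of $t$, contrary to Proposition~\ref{prop:truth}(3):
\begin{itemize}
\item If $w\in D$, there is such a voter in Block~3 when $t=q$, in Block~4 when $t=p$, and in one of
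these two blocks when $t\in D$, since they order $D$ in opposite ways.
\item If $w\in\{p,q\}$, there is such a voter in Block~1 when $t$ is a vertex, and in Block~2 when
$t$ is an edge or $t=p$.
\end{itemize}

By Proposition~\ref{prop:truth}, all liars vote for $p$ and Block~4 votes for $q$. Hence all liars
belong to Blocks~1 and~2, and $q$ has exactly $2h+1$ votes. As $p$ is the unique leader, $q$ is a
threshold candidate, and $q$ precedes $p$, the score of $p$ is exactly $2h+2$. So there are $|E|+k$
liars. Let $Z\subseteq D$ be the set of their top choices; then $|Z|\le|E|+k$.

We claim that {\em $Z$ contains every candidate $d$ whom some liar prefers to $p$}. Such a $d$
belongs to $D$ and is above that liar's gap. If $d\notin Z$, then $d$ still has $2h$ votes, and by
switching to $d$ the liar leaves $d$, $q$ and $p$ tied for first place with $2h+1$ votes.
Then $d$ is a leader under each rule, and the switch is profitable by (B). This proves the claim.

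Every liar prefers all edges to $p$, so $E\subseteq Z$, and hence $|Z\cap V|\le k$. Moreover, each
edge is then the top choice of a liar, who prefers one of its endpoints to $p$. By the claim, this
endpoint is in $Z$. Thus $Z\cap V$ is a vertex cover.
\end{proof}

Only {\sc TieNE} remains, and for the randomized rules it was settled in Theorem~\ref{thm:ties}.

\smallskip
\noindent{\bf Lexicographic Tie-breaking\quad}
Moving a candidate from the end of the priority order to the front is worth exactly one vote.
This lets us reuse the election above.

\begin{corollary}\label{cor:lex-tie}
$(\calT,R^L)$-{\sc TieNE} is {\em NP}-complete.
\end{corollary}
\begin{proof}
In the election of Theorem~\ref{thm:truth}, delete one voter of Block~3 and move $p$ to the front of
the priority order, keeping the other voters' utilities. For a ballot vector $\vecb'$ of the new
election, let $\vecb$ be the vector of the old election obtained by restoring the deleted voter with
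a vote for $p$. The two vectors always have the same winner. So each remaining voter has the same
profitable deviations in both; the size of $\eps\in(0,1)$ plays no role, as values under $R^L$ are
integers.

If there is a cover of size at most $k$, the PNE built from it thus gives a PNE $\vecb'$ with
$W(\vecb')=\{p,q\}$. Conversely, if $\vecb'$ is a PNE with $p\in W(\vecb')$, then $p$ wins, and the
restored voter has her highest possible payoff. So $\vecb$ is a PNE of the old election, and there
is a cover of size at most $k$.
\end{proof}

Corollaries~\ref{cor:easy} and~\ref{cor:lex-tie} and Theorems~\ref{thm:ties} and~\ref{thm:truth}
together prove Theorem~\ref{thm:main}.

\section{Comparison}

We briefly indicate where the savings over the earlier proofs come from.

\smallskip
\noindent{\bf The source problem\ }
The election in~\cite{emos} has a third auxiliary candidate, who must lose many votes, and these
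losses are balanced against those of the element candidates. This encodes {\sc Maximum $k$-Subset
Intersection}, for which a separate hardness proof is given. In our election all of $D$ starts at
one score, and the single closure property of $Z$ expresses {\sc Vertex Cover} directly.

\smallskip
\noindent{\bf Existence of PNE\ }
For {\sc ExistNE} with truth-biased voters, \cite{emos} appeals to modified constructions whose
analysis is omitted. We need no modification. The opposite orders in Blocks~3 and~4 exclude every
winner in $D$, and the group sizes exclude randomized ties. Working with leaders also removes the
need to repeat the analysis for each rule.

\smallskip
\noindent{\bf Ties\ }
The reduction of~\cite{de} first makes the exact cover instance non-uniform. It then uses
$|U|+|\calF|$ candidates and $2|U|+3|\calF|$ voters, and examines three kinds of winning set.
Theorem~\ref{thm:ties} uses $|\calF|+1$ candidates and $|U|+3$ voters, and needs only two vote counts.

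\section{Conclusions and Future Work}

Table~\ref{tbl:summary} shows where each part of the classification is proved. All utilities in our
reductions are polynomially bounded, so the thirteen hardness results hold even if utilities are
written in unary. We have not revisited the other topics of~\cite{emos}, such as the explicit
description of single-winner equilibria, the price of anarchy and principled voters. Since the proof
of Theorem~\ref{thm:truth} uses little about the tie-breaking lotteries, it would be interesting to
determine the class of rules to which it extends.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & {\sc SingleNE} & {\sc TieNE} & {\sc ExistNE}\\
\hline
$\calL$; $R^L$ & P (Cor.~\ref{cor:easy}) & P (Cor.~\ref{cor:easy}) & P (Cor.~\ref{cor:easy})\\
\hline
$\calL$; $R^C$, $R^V$ & P (Cor.~\ref{cor:easy}) & NPc (Thm.~\ref{thm:ties}) & NPc (Thm.~\ref{thm:ties})\\
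\hline
$\calT$; $R^L$ & NPc (Thm.~\ref{thm:truth}) & NPc (Cor.~\ref{cor:lex-tie}) & NPc (Thm.~\ref{thm:truth})\\
\hline
$\calT$; $R^C$, $R^V$ & NPc (Thm.~\ref{thm:truth}) & NPc (Thm.~\ref{thm:ties}) & NPc (Thm.~\ref{thm:truth})\\
\hline
\end{tabular}
\caption{\label{tbl:summary}The classification of Theorem~\ref{thm:main}; NPc abbreviates
NP-complete.}
\end{table}

\end{document}
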